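# Index set updates along the aggregate homotopy path: sharp bounds for convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated aggregate homotopy method differentiates only those constraints whose values lie within a width $\epsilon(t)$ of the largest one, and it selects them anew at every iteration. We ask how often the selection has to change along the exact homotopy path, if the discarded constraints may carry a total multiplier $\delta$. For normalized convex programs and regular widths above a logarithmic threshold,
$$O\Big(1+\ln\frac T\tau+\Big(\frac1\delta\int_\tau^T\frac{dt}{\epsilon(t)}\Big)^{1/2}\Big)$$
index sets suffice for $\tau\le t\le T\le1/2$. The constant is independent of the numbers of variables and constraints, and no nondegeneracy is assumed. Linear programs in five variables attain this order when $\delta$ and the smoothing parameter are small and $36\tau\le T\le\delta/200$. Under similar conditions we find the worst-case number of line segments needed to follow the path with a given residual. For nonconvex programs the first bound holds, with an extra factor, on arcs without turning points. An example shows that this factor is necessary.

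**Keywords:** nonlinear programming; aggregate homotopy method; truncated aggregate function; index set; path complexity

**AMS Subject Classification:** 90C25; 90C30; 90C51; 65H20

## 1. Introduction

We study the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in R^n\mid g_j(x)\le0,\ j\in\mathbf q\},\tag{1}$$
where $\mathbf q=\{1,\dots,q\}$ is large. Put $g(x)=\max_jg_j(x)$. The aggregate function [3,4] and its weights are
$$g(x,t)=t\ln\sum_{j\in\mathbf q}e^{g_j(x)/t},\qquad\lambda_j(x,t)=e^{(g_j(x)-g(x,t))/t}.$$
Choose $\theta\in(0,1]$ and $x^0$ with $c:=-g(x^0,\theta)>0$. The aggregate constraint homotopy of Yu, Feng and Zhang [11], with initial multiplier $1$, is
$$H=\begin{pmatrix}H_1\\H_2\end{pmatrix}=\begin{pmatrix}(1-t)(\nabla f(x)+y\nabla_xg(x,\theta t))+t(x-x^0)\\ y\,g(x,\theta t)+tc\end{pmatrix}=0.\tag{2}$$
Under a weak normal cone condition and standard regularity assumptions, it generically defines a path leading to a Karush–Kuhn–Tucker point of (1) as $t\to0$. The multiplier of the $j$th constraint is $\xi_j=y\lambda_j(x,\theta t)$.

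To save derivative evaluations, Xiao, Xiong and Yu [10] aggregate only over
$$\mathbf q(x,\epsilon)=\{j\mid g(x)-g_j(x)\le\epsilon\}.\tag{3}$$
Their width $\epsilon$ behaves like $\theta t\ln(B/t^2)$ for small $t$, with $B$ a constant. Related savings are obtained by the flattened aggregate homotopy [12] and by active set smoothing [9]. The error estimates in [10] hold at the point where (3) is formed, and the set is formed again from all $q$ values at each corrector iteration. This suggests a question: *how long does an index set remain valid, and how many different sets does the path require?*

In this paper the question is answered for convex programs. If the discarded constraints may carry a total multiplier $\delta$, then the number of sets needed on $[\tau,T]$ is at most of order
$$1+\ln\frac T\tau+\sqrt{\frac{\Lambda(\tau,T)}\delta},\qquad\Lambda(\tau,T)=\int_\tau^T\frac{dt}{\epsilon(t)}.\tag{4}$$
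This holds under the normalization of Section 2 and for the admissible widths of Definition 3.1. For small $\delta$ and $\theta$, in the parameter ranges of Theorem 4.3 and Corollary 4.4, the order (4) is attained. The same method bounds the number of chords needed to follow the path with residual $\eta$. In the worst case, polynomial arcs of degree $m$ reduce this number by at most a factor $O(m)$. Without convexity, one halving of $t$ can require a number of index sets of order $t^{-1/2}$.

The closest earlier results known to us concern approximate regularization paths. Mairal and Yu [5] approximate the Lasso path to relative duality gap $\gamma$ with $O(\gamma^{-1/2})$ pieces per logarithmic unit of the parameter. Giesen et al. [2] prove upper and lower bounds of order $\gamma^{-1/2}$ for concavely parameterized problems, and Ndiaye et al. [6] treat further classes of losses. These results control objective values, whereas we need the multipliers of discarded constraints and the residual of (2), uniformly as the Hessian blows up. The device of combining a monotone quantity with the Cauchy–Schwarz inequality is familiar from length estimates for central paths [7]. Counting the pieces of curves that stay near a path follows Allamigeon et al. [1]. We know of no earlier bound on the number of updates of (3).

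Section 2 establishes an inequality between two points of the path. Section 3 derives the upper bounds, Section 4 gives the worst-case examples, and Section 5 contains some remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm. For probability vectors, $\operatorname{Ent}(\lambda)=-\sum\lambda_j\ln\lambda_j$ and $\operatorname{KL}(\lambda',\lambda)=\sum\lambda'_j\ln(\lambda'_j/\lambda_j)$. The letter $C$ denotes constants depending only on the number $A$ below, and $c_0$ denotes positive absolute constants.

## 2. The aggregate homotopy path

Let $A\ge1$, $\omega\ge0$ and $0<\tau<T\le1/2$. We use the following assumptions.

- $(A_1)$ The functions $f$ and $g_j$ are $C^3$ on $R^n$, and each becomes convex on the convex hull of $\Omega$ when $\frac\omega2\|x\|^2$ is added.
- $(A_2)$ $\operatorname{diam}\Omega\le A$, $c\ge1/A$, and $g_j(x^0)\ge-A$ for all $j$.
- $(A_3)$ $(x(t),y(t),t)$, $\tau\le t\le T$, is a $C^1$ arc of zeros of $H$ with $1/A\le y(t)\le A$.

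Note that $c\le A$, and that $x(t)\in\Omega$ because $g(x)\le g(x,\theta t)=-tc/y$. Put
$$E=1+\omega\int_\tau^T\|x'(t)\|^2dt.$$
We call (1) *convex* if $f$ and all $g_j$ are convex on $R^n$. We then take $\omega=0$, so that $E=1$. In this case $(A_3)$ follows from bounds on the data.

**Proposition 2.1** *Let (1) be convex and satisfy $(A_1)$ and $(A_2)$. For each $t\in(0,1)$, system (2) has exactly one solution with $y>0$, and this solution is $C^1$ in $t$. If $1/A\le\|\nabla f\|\le A$ and $\|\nabla g_j\|\le A$ on $\Omega$, then $(A_3)$ holds with $8A^5$ in place of $A$.*

*Proof* Put $r(t)=t/(1-t)$. The solutions with $y>0$ correspond to the stationary points of
$$f(x)+\tfrac12r(t)\|x-x^0\|^2-tc\ln(-g(x,\theta t)).$$
The domain of this barrier function is bounded, and it contains $x^0$ because $g(x^0,\theta t)\le-c$. Its Hessian is positive definite. This gives existence, uniqueness and smoothness.

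By convexity and (2),
$$-yc\ge y\,g(x^0,\theta t)\ge-tc+(\nabla f(x)+r(t)(x-x^0))^T(x-x^0)\ge-tc-A^2,$$
so $y\le1+A^3$. If $t\le1/(4A^2)$, the first equation of (2) gives $yA\ge1/A-2tA\ge1/(2A)$. Otherwise we use $-g(x,\theta t)\le-g_1(x)\le2A^2$ in the second equation and obtain $y\ge1/(8A^5)$. ■

For $\xi\in R^q_{++}$ write $y=\sum\xi_j$ and $\lambda=\xi/y$, and define
$$L(x,\xi)=f(x)+\sum\xi_jg_j(x),\qquad R(\xi)=-\theta y\operatorname{Ent}(\lambda)-c\ln y.$$
On the arc, (2) becomes
$$\nabla_xL(x,\xi)=-r(t)(x-x^0),\qquad g_j(x)=t\,\partial_jR(\xi)=t\Big(\theta\ln\lambda_j-\frac cy\Big).\tag{5}$$
Direct calculation gives
$$\begin{aligned}D(\xi',\xi)&:=R(\xi')-R(\xi)-\nabla R(\xi)^T(\xi'-\xi)\\&=\theta y'\operatorname{KL}(\lambda',\lambda)+c\Big(\frac{y'}y-1-\ln\frac{y'}y\Big)\ge0.\end{aligned}\tag{6}$$
Set $\rho(t)=\frac12(\|x(t)-x^0\|^2-A^2)\le0$ and
$$\Psi(t)=R(\xi(t))+\frac{\rho(t)}{(1-t)^2}+2A\omega\int_t^T\|x'\|^2.$$
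Subscripts $a$ and $b$ indicate values on the arc at $t=a$ and $t=b$. Put $d=x_b-x_a$ and
$$W_b=L(x_a,\xi_b)-L(x_b,\xi_b)-\nabla_xL(x_b,\xi_b)^T(x_a-x_b)+A\omega\|d\|^2.$$
Define $W_a$ by exchanging $a$ and $b$. Both are nonnegative by $(A_1)$, since $1+y\le2A$.

**Proposition 2.2** *Under $(A_1)$–$(A_3)$, for $\tau\le b<a\le T$,*
$$aD(\xi_b,\xi_a)+\frac a2\|d\|^2+W_b\le(a-b)(\Psi(b)-\Psi(a)).\tag{7}$$
*In particular $\Psi$ is nonincreasing. Moreover $\Psi(\tau)-\Psi(T)\le5A^2E$.*

*Proof* By (5),
$$W_a+W_b=(\xi_a-\xi_b)^T(b\nabla R(\xi_b)-a\nabla R(\xi_a))+\big(r_a(x_a-x^0)-r_b(x_b-x^0)\big)^Td+2A\omega\|d\|^2.$$
The first term on the right equals
$$(a-b)(R(\xi_b)-R(\xi_a))-aD(\xi_b,\xi_a)-bD(\xi_a,\xi_b).$$
The second equals $(r_a-r_b)(\rho_b-\rho_a)-\frac12(r_a+r_b)\|d\|^2$. Since $\rho\le0$,
$$(r_a-r_b)(\rho_b-\rho_a)=\frac{(a-b)(\rho_b-\rho_a)}{(1-a)(1-b)}\le(a-b)\Big(\frac{\rho_b}{(1-b)^2}-\frac{\rho_a}{(1-a)^2}\Big).$$
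Also $\|d\|^2\le(a-b)\int_b^a\|x'\|^2$ and $r_a\ge a$. These relations give (7).

For every probability vector $\lambda$, Jensen's inequality gives
$$g(x^0,\theta)\ge\sum\lambda_jg_j(x^0)+\theta\operatorname{Ent}(\lambda).$$
Hence $\theta\operatorname{Ent}(\lambda)\le A$, whatever the value of $q$. The three terms of $\Psi$ therefore vary by at most $A^2+2A\ln A$, $2A^2$ and $2A(E-1)$, respectively. ■

## 3. Updating the truncated index set

**Definition 3.1** A *width* is a positive nondecreasing function $\epsilon$ on $(0,1/2]$ such that $\epsilon(t)/t$ is nonincreasing. For $0<\delta\le1$, it is *$\delta$-admissible* if
$$\epsilon(t)\ge2\theta t\ln(eqA/\delta).\tag{8}$$
Write $Q(t)=\mathbf q(x(t),\epsilon(t))$. A *schedule* is a sequence $T=t_0>\dots>t_M=\tau$, and its *errors* are
$$\delta_i=\max_{t_i\le t\le t_{i-1}}\ \sum_{j\notin Q(t_{i-1})}\xi_j(t).$$
The schedule is *$\delta$-accurate* if $\delta_i\le\delta$ and $t_i\ge t_{i-1}/2$ for all $i$. The least length $M$ of such a schedule is denoted by $M(\epsilon,\delta)$.

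*Remark 1* Apart from constants, (8) is the first truncation criterion in [10, (14)]. It makes a freshly formed set accurate:
$$\sum_{j\notin Q(t)}\xi_j(t)\le Aq\,e^{-\epsilon(t)/(\theta t)}<\delta.\tag{9}$$
The condition $t_i\ge t_{i-1}/2$ ensures that the set in use was formed with at most twice the current width. Without it, one could keep a large early set for ever.

The errors $\delta_i$ control the truncated homotopy. If $\|\nabla g_j\|\le A$ and $\delta_i\le y/2$, then aggregating over $Q(t_{i-1})$ instead of $\mathbf q$ changes $H_1$ by at most $2A\delta_i$, and $H_2$ by at most $\delta_i$, on the $i$th part of the arc.

The following idealized procedure works on the exact arc.

**Algorithm 1** (Delayed updating)

*Step 0.* Set $t_0=T$ and $i=1$.

*Step 1.* Form $Q(t_{i-1})$. Decrease $t$ from $t_{i-1}$ until $\sum_{j\notin Q(t_{i-1})}\xi_j(t)=\delta$ or $t=\max\{t_{i-1}/2,\tau\}$. Call this value $t_i$.

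*Step 2.* If $t_i=\tau$, stop. Otherwise increase $i$ by one and go to Step 1.

All our bounds on updates come from the next estimate.

**Proposition 3.2** *Assume $(A_1)$–$(A_3)$ and let $\epsilon$ be $\delta$-admissible. Every schedule satisfies*
$$\sum_{i:\ \delta_i\ge\delta}\delta_i\,\frac{\epsilon(t_{i-1})}{t_{i-1}-t_i}\le10A^2E.\tag{10}$$

*Proof* Suppose $\delta_i\ge\delta$. Let $a=t_{i-1}$, and let $b$ attain the maximum defining $\delta_i$. Then $b<a$ by (9). Let $P_a$ and $P_b$ be the sums of the components of $\lambda_a$ and $\lambda_b$ outside $Q(a)$. We have
$$P_a\le qe^{-\epsilon(a)/(\theta a)},\qquad P_b=\delta_i/y_b\ge\delta/A.$$
Write $\operatorname{KL}(\lambda_b,\lambda_a)$ as the sum of the nonnegative terms $\lambda_{b,j}\ln(\lambda_{b,j}/\lambda_{a,j})-\lambda_{b,j}+\lambda_{a,j}$, and keep only those with $j\notin Q(a)$. The log-sum inequality and (8) give
$$\operatorname{KL}(\lambda_b,\lambda_a)\ge P_b\Big(\ln\frac{P_b}{P_a}-1\Big)\ge P_b\Big(\frac{\epsilon(a)}{\theta a}-\ln\frac{eqA}\delta\Big)\ge\frac{P_b\,\epsilon(a)}{2\theta a}.$$
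By (6), (7) and the monotonicity of $\Psi$,
$$\tfrac12\delta_i\epsilon(t_{i-1})\le(t_{i-1}-t_i)(\Psi(t_i)-\Psi(t_{i-1})).$$
Divide by $t_{i-1}-t_i$ and sum. ■

We say that constraint $j$ *returns* on $[b,a]$ if $j\notin Q(a)$ and $\xi_j(b)\ge\delta$.

**Theorem 3.3** *Assume $(A_1)$–$(A_3)$, let $\epsilon$ be $\delta$-admissible, and put $\Lambda=\Lambda(\tau,T)$.*

(i) *Algorithm 1 terminates, and*
$$M(\epsilon,\delta)\le1+\log_2(T/\tau)+A\sqrt{10E\Lambda/\delta}.$$

(ii) *The schedule that divides the integral $\Lambda$ into $N$ equal parts satisfies*
$$\frac1N\sum_{i=1}^N\delta_i\le\delta+\frac{10A^2E\Lambda}{N^2}.$$

(iii) *Returns occur on at most $10A^2E\,T/(\delta\epsilon(T))$ intervals with disjoint interiors. For convex problems this bound is independent of $\tau$.*

*Proof* Since $\epsilon$ is nondecreasing,
$$(t_{i-1}-t_i)/\epsilon(t_{i-1})\le\Lambda(t_i,t_{i-1}).\tag{11}$$

(i) By (9), each step of the algorithm has positive length and error at most $\delta$. Take any $N$ steps with error exactly $\delta$, and complete their endpoints to a schedule. The Cauchy–Schwarz inequality, (10) and (11) give
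$$N^2\le\sum\frac{\epsilon(t_{i-1})}{t_{i-1}-t_i}\ \sum\frac{t_{i-1}-t_i}{\epsilon(t_{i-1})}\le\frac{10A^2E}\delta\,\Lambda,$$
where the sums run over these steps. Every other step either halves $t$ or is the last one.

(ii) By (10) and (11), the errors that are at least $\delta$ have sum at most $10A^2E\Lambda/N$.

(iii) Complete the intervals to a schedule and use $\epsilon(a)/(a-b)\ge\epsilon(T)/T$ in (10). ■

The schedule in (ii) can be fixed in advance. For convex problems it attains an average error of order $\delta$ with about $\sqrt{\Lambda/\delta}$ updates.

Inequality (7) also measures how far the path is from a polygon. Define
$$\mathcal N(\eta)=\{(x,y,t)\in\Omega\times(0,\infty)\times(0,1)\mid\|H_1\|\le\eta,\ |H_2|\le\eta t\}.$$
The tolerance for $H_2$ is relative because both of its terms have order $t$ on the path.

**Theorem 3.4** *Let (1) be convex and satisfy $(A_1)$–$(A_3)$, with $T\ge3\tau$. Suppose that the derivatives of $f$ and $g_j$ of orders one to three have norm at most $A$ within distance $1$ of $\Omega$. For $0<\eta\le1$, the ends of the arc are joined by a continuous curve in $\mathcal N(\eta)$ whose $(x,t)$-projection is a polygon with at most*
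$$C\min\Big\{\sqrt{\frac{\ln(T/\tau)}{\theta\eta}},\ \frac1{\theta\eta}\Big\}\tag{12}$$
*sides.*

*Proof* Constants implied by $O(\cdot)$ depend only on $A$. For $b<a$ put
$$\Delta=\frac{a-b}{\theta a}(\Psi(b)-\Psi(a))+(\sqrt a-\sqrt b)^2,\qquad h^2=\sum_j\big(\sqrt{\xi_{a,j}}-\sqrt{\xi_{b,j}}\big)^2.$$
By (6), (7) and the inequality $\sum(\sqrt{\lambda'_j}-\sqrt{\lambda_j})^2\le\operatorname{KL}(\lambda',\lambda)$,
$$\|d\|^2+h^2+\|\xi_a-\xi_b\|_1^2\le C\Delta,\qquad W_b\le\theta a\Delta,\qquad a-b\le2\sqrt{a\Delta}.\tag{13}$$
We show that the chord from $(x_a,a)$ to $(x_b,b)$ lifts to $\mathcal N(C\Delta)$ whenever $\Delta$ is below a constant depending on $A$.

*The lift.* For $0\le\sigma\le1$ let $x_\sigma=x_a+\sigma d$, $t_\sigma=(1-\sigma)a+\sigma b$ and $\beta=\sigma b/t_\sigma$. Define
$$e_j=\frac{(1-\sigma)g_j(x_a)+\sigma g_j(x_b)-g_j(x_\sigma)}{\theta t_\sigma}\ge0,\qquad\gamma_j=\xi_{a,j}^{1-\beta}\xi_{b,j}^\beta,$$
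and set $\xi_{\sigma,j}=\gamma_j\exp(-e_j)$ and $y_\sigma=\sum_j\xi_{\sigma,j}$. The curve $(x_\sigma,y_\sigma,t_\sigma)$ joins the two points of the arc.

Let $\chi(y)=\theta\ln y+c/y$ and $\bar\chi=(1-\beta)\chi(y_a)+\beta\chi(y_b)$. From (5) we get $g_j(x_\sigma)=t_\sigma(\theta\ln\xi_{\sigma,j}-\bar\chi)$. Consequently
$$y_\sigma\lambda_j(x_\sigma,\theta t_\sigma)=\xi_{\sigma,j},\qquad H_2=t_\sigma y_\sigma(\chi(y_\sigma)-\bar\chi).\tag{14}$$

*The second equation.* Put $\bar\xi=(1-\beta)\xi_a+\beta\xi_b$. As a function of $\beta$, the difference $\bar\xi_j-\gamma_j$ is concave and nonnegative, so it is at most twice its value at $1/2$. Thus $\|\bar\xi-\gamma\|_1\le h^2$.

The indices with $\xi_{a,j}>4\xi_{b,j}$ contribute at most $4h^2$ to $\sum\gamma_j$. For the other indices, $0\le\gamma_j-\xi_{\sigma,j}\le4\xi_{b,j}e_j$. The convexity of $f$ and the tangent inequality for $L(\cdot,\xi_b)$ at $x_b$ give
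$$\sum_j\xi_{b,j}e_j\le\frac{(1-\sigma)W_b}{\theta t_\sigma}\le\frac{W_b}{\theta a}\le\Delta.$$
Hence $\|\xi_\sigma-\bar\xi\|_1\le C\Delta$. For small $\Delta$ we have $y_\sigma\in[1/(2A),A]$, where $\chi'$ and $\chi''$ are bounded by $C$. Now (13) and (14) give $|H_2|\le C\Delta t_\sigma$.

*The first equation.* For $z\in\{a,b\}$ put
$$F_z(\sigma)=\nabla_xL(x_\sigma,\xi_z)+r(t_\sigma)(x_\sigma-x^0).$$
Then $F_a(0)=F_b(1)=0$. By (13), $F_b''=O(\Delta)$ and $F_a'-F_b'=O(\Delta)$. With $V=F_b(1)-F_b(0)$ it follows that
$$F_a(\sigma)=\sigma V+O(\Delta),\qquad F_b(\sigma)=-(1-\sigma)V+O(\Delta).$$
Therefore
$$\frac{H_1}{1-t_\sigma}=(1-\beta)F_a(\sigma)+\beta F_b(\sigma)+O(\Delta)=(\sigma-\beta)V+O(\Delta).$$
Here $0\le\sigma-\beta=\sigma(1-\sigma)(a-b)/t_\sigma\le(a-b)/a\le2\sqrt{\Delta/a}$.

To estimate $V$, let $\phi\ge0$ be $L(\cdot,\xi_b)$ minus its tangent at $x_b$, and let $p=\nabla\phi(x_a)$. Since $\|p\|\le4A^2$, Taylor's formula gives
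$$0\le\phi\big(x_a-p/(4A^2)\big)\le W_b-\|p\|^2/(8A^2).$$
So $\|V\|\le\|p\|+C(a-b+a\|d\|)\le C\sqrt{a\Delta}$ by (13), and $\|H_1\|\le C\Delta$.

*The count.* Choose successive vertices so that $\Delta=\eta/C$ on every side except the last, where $\Delta\le\eta/C$. At most $O(\eta^{-1/2})$ sides have $(\sqrt a-\sqrt b)^2\ge\eta/(2C)$, and this number is dominated by (12). Every other side except the last satisfies
$$\min\{1,\ln(a/b)\}\,(\Psi(b)-\Psi(a))\ge\theta\eta/(2C).$$
Summing these inequalities gives the second bound in (12). Summing their square roots and applying the Cauchy–Schwarz inequality gives the first. ■

## 4. Worst-case examples

We first prove a converse to Proposition 3.2: a sequence of $N$ small parameter values that obeys a bound of the form (10) yields a linear program requiring more than $N/2$ updates. Up to the end of Corollary 4.4, assume
$$0<\delta\le10^{-3},\qquad\theta\ln\frac1{\theta\delta}\le\frac12,\tag{15}$$
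and put $\eta=\delta/100$ and $\alpha=200\delta$. Then $\theta<1/13$.

**Example 4.1** Let $\epsilon$ be a width with $\epsilon(t)\ge3\theta t$. Let $N\ge1$, and let $\delta/200\ge a_0>\dots>a_N>0$ satisfy
$$\sum_{l=1}^N\frac{\epsilon(a_{l-1})}{a_{l-1}-a_l}\le\frac1{2400\,\delta}.\tag{16}$$
Define
$$s_i=\frac{a_i}{3\alpha},\qquad\mu_l=\frac{4\epsilon(a_{l-1})}{s_{l-1}-s_l},\qquad\ell_i(s)=-s_0+\sum_{l=1}^i\mu_l\Big(\frac{s_{l-1}+s_l}2-s\Big).$$
By (16), $\sum\mu_l\le1$. Thus each $\ell_i$ has slope in $[-1,0]$ and $\ell_i(0)\in[-s_0,0]$. Let $p(i)=1$ for even $i$ and $p(i)=2$ for odd $i$.

For $x=(w,s,u_1,u_2,u_3)$, minimize
$$f(x)=\tfrac32w-\tfrac12\alpha s+3\delta(u_1+u_2+u_3)$$
with the constraint functions
$$g_w=-w,\qquad g_s=\alpha s-2w,\qquad g_i=\ell_i(s)-u_{p(i)}-w\quad(0\le i\le N),$$
$$g_+=u_1-u_3-w,\qquad g_-=u_2-u_3-w,$$
and the nine bounding constraints $w-2$, $\pm s-1-w$ and $\pm u_k-1-w$. Take $x^0=(1,0,0,0,0)$.

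The first two constraints make $s$ roughly proportional to $t$. The variables $u_1$ and $u_2$ then follow two interlacing polygons.

By (16), $q=N+14\le1/(\theta\delta)$, so $\theta\ln q\le1/2$. All $g_j(x^0)$ lie in $[-2,-1]$ and $g_w(x^0)=-1$, whence $c\in[1/2,1]$. On $\Omega$ we have $0\le w\le2$ and $|s|,|u_k|\le3$. Proposition 2.1 applies with the constant $13$. So $(A_1)$–$(A_3)$ hold with $\omega=0$ and $A=A_*:=8\cdot13^5$.

**Proposition 4.2** *In Example 4.1, every point of $\mathcal N(\eta)$ with $t\le\eta$ has the following properties.*

(i) $t/3\le\alpha s\le2t$.

(ii) *If $2\le i\le N$ and $s\ge s_{i-2}$, then $i\notin\mathbf q(x,\epsilon(t))$.*

(iii) *If $s=s_i$, then $\xi_i>\delta$ and $(-1)^i(u_1-u_2)>\epsilon(t)$. For even $i$, $\xi_+>\delta$ and $g_-$ is discarded by (3). For odd $i$ the roles are reversed.*

*Proof* Write $\zeta=\theta t$ and $Z=\nabla_xL(x,\xi)$. The bounds on $H_1$ and $H_2$ give
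$$\|Z\|_\infty\le5\eta,\qquad-\sum\xi_jg_j(x)=-yg(x,\zeta)+y\zeta\operatorname{Ent}(\lambda)\le(2+y/2)\eta.\tag{17}$$

We first show that the bounding constraints are negligible. On $\Omega$,
$$\tfrac32w-\tfrac12\alpha s\ge\tfrac14w+25\delta|s|,\qquad u_1,u_2\ge-s_0-|s|-w,\qquad u_3\ge-s_0-|s|-2w.$$
Thus $\sum u_k\ge\sum|u_k|-6s_0-6|s|-8w$, and hence
$$f(x)\ge3\delta\|x\|_1-\eta.\tag{18}$$
Multiply $Z$ by $x-x^0$ and by $x$. Since $g_j(x^0)\le-1$ and $g_j(0)\le0$, (17) gives
$$f(x)-\tfrac32+y\le5\eta(\|x\|_1+1)+(2+y/2)\eta,\qquad f(x)\le5\eta\|x\|_1+(2+y/2)\eta.$$
Together with (18), the first inequality gives $y\le2$, and the second then gives $\|x\|_1\le1/50$. Each bounding constraint is therefore at least $1/2$ below $g_w$. Their multipliers have sum at most $18e^{-1/(2\eta)}\le\eta$.

After these constraints are omitted, each component of $Z$ is less than $\delta$ in absolute value. Put $Y_k=\sum_{p(i)=k}\xi_i$. The components belonging to $u_3$, then $u_1$ and $u_2$, then $s$, and finally $w$ give
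$$\xi_++\xi_-\in[2\delta,4\delta],\qquad Y_1,Y_2\in[2\delta,8\delta],\qquad|\xi_s-\tfrac12|\le0.085,\tag{19}$$
and $\xi_w\in[0.3,0.7]$, $y\in[0.9,1.1]$.

(i) Since $g_j=g(x,\zeta)+\zeta\ln\lambda_j$,
$$\alpha s=g_s-2g_w=\frac{tc-H_2}y+\zeta\ln\frac{y\xi_s}{\xi_w^2}.$$
The first term lies in $[0.45t,1.12t]$ and the logarithm lies in $[-1,2]$. As $\theta<1/13$, (i) follows.

We next compare consecutive lines, using $t\le3\alpha s$. If $s\ge s_{l-1}$, the two monotonicity properties of $\epsilon$ give
$$\ell_{l-1}(s)-\ell_l(s)=2\epsilon(a_{l-1})\Big(1+\frac{2(s-s_{l-1})}{s_{l-1}-s_l}\Big)\ge2\epsilon(a_{l-1})\frac s{s_{l-1}}\ge2\epsilon(t).\tag{20}$$
If $s\le s_l$, then $t\le a_l$ and
$$\ell_l(s)-\ell_{l-1}(s)\ge2\epsilon(a_{l-1})\ge2\epsilon(t).\tag{21}$$

(ii) By (20), $g_{i-2}-g_i\ge4\epsilon(t)$.

(iii) Let $z=e^{-2\epsilon(t)/\zeta}\le e^{-6}$. By (20) and (21), at $s=s_i$ we have $e^{(\ell_j-\ell_i)/\zeta}\le z^{|i-j|}$. Put $k=p(i)$ and $k'=3-k$. Summing over each parity class gives
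$$Y_k\le(1+3z^2)\xi_i,\qquad Y_{k'}\le3z\,e^{(u_k-u_{k'})/\zeta}\xi_i.$$
By (19), $\delta<\xi_i\le8\delta$ and
$$e^{(u_k-u_{k'})/\zeta}\ge\frac1{12z}>e^{\epsilon(t)/\zeta},$$
where we used $e^3>12$. The remaining claims follow from $g_+-g_-=u_1-u_2$ and (19). ■

In particular, as $t$ decreases from $a_0$ to $a_N/6$, the single constraint $g_-$ is discarded and returns at least $N/2$ times.

**Theorem 4.3** *Assume (15), and let $T_0:=\min\{T,\delta/200\}\ge36\tau$. In each of the following statements, the linear program has five variables and at most $1/(\theta\delta)$ constraints, and it satisfies $(A_1)$–$(A_3)$ with $A=A_*$.*

(i) *For every width with $\epsilon(t)\ge10\theta t\ln(1/(\theta\delta))$, there is a linear program for which $\epsilon$ is $\delta$-admissible and*
$$M(\epsilon,\delta)\ge c_0\Big(\ln\frac T\tau+\sqrt{\frac{\Lambda(\tau,T_0)}\delta}\Big).$$

(ii) *There is a linear program with the following property. If a continuous curve in $\mathcal N(\eta)$ runs from $t=T$ to $t=\tau$, and its $x$-component is piecewise polynomial of degree at most $m$, then the number of pieces is at least*
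$$\frac{c_0}m\min\Big\{\sqrt{\frac{\ln(T_0/\tau)}{\theta\eta}},\ \frac1{\theta\eta}\Big\}.$$

*Proof* (i) Admissibility follows from $eqA_*/\delta\le(\theta\delta)^{-5}$. Put
$$J=\Lambda(\tau,T_0),\qquad k=\ln(T_0/\tau),\qquad N=\big\lfloor\sqrt{J/\delta}/120\big\rfloor.$$
Every $\delta$-accurate schedule has length at least $\log_2(T/\tau)$. If $N\le4k$, this already proves the claim, for instance for minimizing $x_1$ over $[-1,1]^5$ from $x^0=0$.

Let $N>4k$. Since $t/\epsilon(t)$ is nondecreasing, $\Lambda(\tau,6\tau)\le J/2$. The part of $[\tau,T_0]$ on which $\epsilon(t)/t>N/J$ contributes at most $kJ/N\le J/4$ to $J$. Hence there is $\tau'\ge6\tau$ such that $\Lambda(\tau',T_0)\ge J/4$ and $\epsilon(t)/t\le N/J$ on $[\tau',T_0]$. Divide this integral into equal parts by $T_0=a_0>\dots>a_N=\tau'$.

Fix $l$, and put $\kappa=\epsilon(a_{l-1})/a_{l-1}$ and $\nu=\ln(a_{l-1}/a_l)$. Then $J/(4N)\le\Lambda(a_l,a_{l-1})\le\nu/\kappa$, so
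$$\frac{\epsilon(a_{l-1})}{a_{l-1}-a_l}=\frac\kappa{1-e^{-\nu}}\le\kappa+\frac\kappa\nu\le\frac{5N}J.$$
Thus (16) holds, and we take Example 4.1.

Every $\delta$-accurate schedule has a node in $[a_0,\eta]$. If $T\le\eta$, this node is $T$. Otherwise the halving condition provides a node in $[\eta/2,\eta]$. At this node $s\ge s_0$, while $s(\tau)\le s_N$, by Proposition 4.2(i).

Suppose that $s\ge s_{i-2}$ at this or a later node, where $2\le i\le N$. By Proposition 4.2(ii), constraint $i$ is discarded there. By Proposition 4.2(iii) and continuity, $s$ must remain greater than $s_i$ throughout the following interval of the schedule. By induction, more than $N/2$ intervals are needed. Together with $M(\epsilon,\delta)\ge\log_2(T/\tau)$, this proves (i).

(ii) Take $\epsilon(t)=3\theta t$ and a geometric sequence from $a_0=T_0$ to $a_N=6\tau$. With $k'=\ln(T_0/(6\tau))\ge\frac12\ln(T_0/\tau)$, the sum in (16) is at most $3\theta(N+N^2/k')$. So (16) holds if $N$ is the integer part of a sufficiently small absolute multiple of the stated minimum. If $N=0$, the claim is trivial.

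Otherwise take Example 4.1, and consider the curve after its last visit to $t=a_0$. By Proposition 4.2(i), $s$ takes the values $s_0,\dots,s_N$ in this order. By Proposition 4.2(iii), $u_1-u_2$ has alternating signs at these points. The first zero following each of the first $N$ points is a root of a polynomial piece that does not vanish identically. Each piece has at most $m$ such roots, so there are at least $N/m$ pieces. ■

For $T\le\delta/200$, Theorem 4.3 matches Theorems 3.3(i) and 3.4 up to constant factors. For a linear width, and for the logarithmic width modelled on [10], the agreement extends to $T=1/2$.

**Corollary 4.4** *Assume (15), $T=1/2$ and $\tau\le\delta^3$. Consider the convex problems that satisfy $(A_1)$–$(A_3)$ with $A=A_*$ and for which $\epsilon$ is $\delta$-admissible. Up to absolute constant factors, the largest value of $M(\epsilon,\delta)$ is as follows.*

(i) *For $\epsilon(t)=\kappa t$ with $\kappa\ge10\theta\ln(1/(\theta\delta))$, it is*
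$$\ln\frac1\tau+\sqrt{\frac{\ln(1/\tau)}{\kappa\delta}}.$$

(ii) *For $\epsilon(t)=\theta t\ln(B/t^2)$ with $B\ge(\theta\delta)^{-10}$, it is*
$$\ln\frac1\tau+\sqrt{\frac1{\theta\delta}\ln\frac{\ln(B/\tau^2)}{\ln(4B)}}.$$

*Proof* In both cases $\epsilon(t)/t$ varies by a factor of at most $2$ on $[\delta^3,1/2]$. Since $T_0\ge\delta^2$, we get $\Lambda(\tau,1/2)\le5\Lambda(\tau,T_0)$. Evaluate $\Lambda(\tau,1/2)$ and apply Theorems 3.3(i) and 4.3(i). ■

The last example shows that the factor $E$ in Theorem 3.3 is necessary.

**Example 4.5** Let $x\in R^2$, $x^0=(1/2,0)$, $q=\lfloor e^{1/(4\theta)}\rfloor$ and $\varphi_j=2\pi j/q$. Consider
$$\min\ -\tfrac12\|x\|^2-\tau x_2\quad\text{s.t.}\quad x_1\cos\varphi_j+x_2\sin\varphi_j-1\le0,\quad j\in\mathbf q.$$
The feasible set is a regular polygon, so the regularity and normal cone assumptions of [10,11] hold.

**Theorem 4.6** *Let $\tau$ be sufficiently small, and let $\theta$ be sufficiently small in terms of $\tau$. The homotopy path of Example 4.5 is then a graph over $[\tau,1]$. With $T=2\tau$, it satisfies $(A_1)$–$(A_3)$ with $A=5$, $\omega=1$ and $E\le C/\tau$. The width $\epsilon(t)=t$ is $\frac14$-admissible, and*
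$$M(\epsilon,\tfrac14)\ge\frac1{20\sqrt\tau}.$$

Here $\Lambda=\ln2$. The bound for convex problems would be a constant, whereas Theorem 3.3(i) gives the correct order $\tau^{-1/2}$.

*Proof* Write $x=\varrho(\cos\varphi,\sin\varphi)$ and $\nu=\varrho/(\theta t)$. We use the following facts on modified Bessel functions [8, Chapter 10]:
$$\frac1q\sum_je^{\nu\cos(\varphi-\varphi_j)}=I_0(\nu)+2\sum_{l\ge1}I_{lq}(\nu)\cos(lq\varphi),$$
$$I_m(\nu)\le\frac{(\nu/2)^m}{m!}I_0(\nu),\qquad2I_m'=I_{m-1}+I_{m+1},\qquad\ln I_0(\nu)=\nu-\tfrac12\ln(2\pi\nu)+O(1/\nu).$$
The last expansion holds in a complex sector and may therefore be differentiated.

Let $\theta\to0$, with $t\in[\tau,1]$ and $x$ in a compact set not containing $0$. Then $\nu$ has order $1/\theta$, while $q$ is exponential in $1/\theta$. The terms with $l\ge1$, divided by $I_0$, tend to zero together with their derivatives of orders one and two. Hence
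$$g(x,\theta t)\to\varrho-1+t/4\quad\text{in }C^2,\qquad c\to1/4,$$
and $H$ converges in $C^1$ on bounded ranges of $y$.

Put $p(t)=(t/2,(1-t)\tau)$. The limiting system is solved by $x=\varrho\,p/\|p\|$ and $y=t/(4-t-4\varrho)$, where
$$(2t-1)\varrho+\frac{t(1-t)}{4-t-4\varrho}=\|p(t)\|,\qquad0<\varrho<1-t/4.\tag{22}$$
For $t<1$, the left side is convex in $\varrho$, is less than $t/2\le\|p\|$ at $\varrho=0$, and tends to infinity at the right endpoint. So (22) has exactly one root, and it is simple. The same is true at $t=1$, where $\varrho=1/2$.

Along this curve the Jacobian with respect to $(x,y)$ is nonsingular. Indeed, after $y$ is eliminated, its tangential eigenvalue is $\|p\|/\varrho$ and its radial eigenvalue is the $\varrho$-derivative of the left side of (22). By the implicit function theorem and compactness, for small $\theta$ the system (2) has a $C^1$-close solution curve over $[\tau,1]$. It is the homotopy path, because $(x^0,1)$ is the only zero at $t=1$.

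Consider the limiting curve on $[\tau,2\tau]$ as $\tau\to0$. At every fixed $\varrho\in(0,1)$, the left side of (22) becomes negative. Thus $\varrho\to1$, and then $y\to1$ by (22). Implicit differentiation gives $\varrho'=O(1)$. Since $\tan\varphi=2(1-t)\tau/t$, we have $\varphi'=O(1/\tau)$, and the total change of $\varphi$ tends to $\arctan2-\arctan1>0.3$.

For small $\tau$ and $\theta$, the true path therefore has $\varrho,y\in[0.9,1.1]$ and $E\le C/\tau$, and it turns through an angle greater than $0.3$. Assumptions $(A_1)$–$(A_3)$ follow. Condition (8) holds because $2\theta\ln(20eq)\to1/2$.

If $q$ is large, each $j\in Q(t)$ has $\varphi_j$ within angular distance $3\sqrt\tau$ of $\varphi(t)$. By (9), $Q(t)$ carries a total multiplier greater than $1/4$. On an interval of a $\frac14$-accurate schedule, $Q(t)$ must therefore meet $Q(t_{i-1})$. So $\varphi$ changes by at most $6\sqrt\tau$ between the ends of each interval, and at least $0.3/(6\sqrt\tau)$ intervals are needed. ■

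## 5. Concluding remarks

Each return of a discarded constraint uses up part of the range of the monotone quantity $\Psi$. For normalized convex programs this range is bounded independently of $n$, $q$ and degeneracy, and Example 4.1 shows that the resulting bound on the number of updates has the right order. In the range of Corollary 4.4(i), quadrupling the width only halves the square-root term.

The results concern the exact path and continuous curves near it. They do not bound the number of Newton iterations of the algorithm in [10]. Theorem 4.3(ii) does not apply to methods whose predictor leaves $\mathcal N(\eta)$, and no numerical tests are reported here.

Two questions remain open. The first is whether an implementable corrector can work with as few full evaluations of the constraints as (4) suggests. The second concerns nonconvex paths: Theorem 3.3 applies only between turning points, and we do not know what should replace $E$ on an arc that contains them.
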